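# ESTIMATION OF A DISTRIBUTION WITHOUT A DOMINATING MEASURE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Murthy [14] studied window estimators of the density when the sampled distribution has jumps, taking its singular continuous part to be zero. If the whole distribution is to be recovered in total variation, some assumption of this kind is needed. Devroye and Györfi [6] showed, by choosing the distribution at random, that no estimator is consistent for all distributions. Barron, Györfi and van der Meulen [1] gave a consistent estimator for every family whose nonatomic parts are dominated by one known measure. This paper gives necessary and sufficient conditions for a family to be estimable.

The main result, Theorem 3, concerns analytic (for instance Borel) families and universally measurable estimators. It assumes that medial limits exist, as they do under the continuum hypothesis or Martin's axiom. It states that the least limiting error which can be guaranteed at every member of the family equals the supremum, over priors, of the limiting Bayes risk. Hence an everywhere consistent estimator exists if and only if, for each prior, the predictive distribution is consistent almost everywhere. In this setting the method of [6] therefore detects every case of impossibility. If the family is also closed under conditioning, the only obstruction is a prior for which, at every sample size, two independent draws from the posterior are mutually singular (Theorem 4).

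The other theorems use no additional axiom. An arbitrary family is estimable exactly when a dominating measure can be read from the sample (Theorem 1). Under any prior, the error of the predictive distribution converges to the mass that remains singular to it (Theorem 2). For families on Euclidean space that are closed under smooth changes of variable, absence of a singular continuous part is necessary as well as sufficient (Theorem 5). Finally, Theorem 3 is false for Borel estimators, even on a weakly compact family (Theorem 6).

I know of no earlier criterion that covers undominated families. That of Le Cam and Schwartz [11] concerns separable parameter spaces, and a family separable in total variation is dominated. Saha and Ramdas [18] treat densities mixed with atoms. Larsson, Ruf and Ramdas [10] characterize testability without domination. Estimation uniformly over the family, on which see [7], is a different question and is not considered here.

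**1. A class of estimators relative to a reference measure read from the sample.** Let $X_1,X_2,\dots$ be independent with common distribution $P$ on an uncountable standard Borel space $\mathcal X$, such as $\mathbb R^q$. All such spaces are Borel isomorphic, and an isomorphism does not change the problem. We may therefore take $\mathcal X$ to be a countable product of finite sets, each with at least two elements. For the descriptive set theory used below see Kechris [8].

Let $\mathcal A_j$ be the partition of $\mathcal X$ into cylinders according to the first $j$ coordinates. Let $\mathcal M$ be the set of distributions on $\mathcal X$; it is compact and metrizable in the weak topology. Put

$$\rho(P,Q)=\sup_B|P(B)-Q(B)|,\qquad \rho_j(P,Q)=\tfrac12\sum_{A\in\mathcal A_j}|P(A)-Q(A)|. \tag{1.1}$$

Each $\rho_j$ is continuous and convex, and $\rho_j\uparrow\rho$. The variation norm of a signed measure is written $\|\cdot\|$.

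For a finite measure $\nu$, write the Lebesgue decomposition as

$$P=g\nu+S(P,\nu),\qquad S(P,\nu)\perp\nu, \tag{1.2}$$

and let $s(P,\nu)$ be the mass of $S(P,\nu)$. For a cylinder $C$, the number $S(P,\nu)(C)$ is the limit as $t\to\infty$ of the supremum of $P(A)-t\nu(A)$ over clopen $A\subset C$. Thus $S$ and $s$ are Borel functions of $(P,\nu)$, and mutual singularity is a Borel relation. Also

$$s(P,Q)\le\rho(P,Q),\qquad S(P,\nu')\le S(P,\nu)\ \text{ if }\nu\ll\nu'. \tag{1.3}$$

An *estimator of size* $n$ is a universally measurable map $T:\mathcal X^n\to\mathcal M$, that is, a map measurable for the completion of every distribution on $\mathcal X^n$. Its risk is

$$R(T,P)=\int\rho(T(x),P)\,P^n(dx), \tag{1.4}$$

and $R_j$ is defined in the same way from $\rho_j$. A *model* is a nonempty set $\mathcal P\subset\mathcal M$. It is *estimable* if there are estimators $T_n$ of size $n$ such that $R(T_n,P)\to0$ for every $P\in\mathcal P$.

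Let $T_1,T_2,\dots$ be any countable collection of estimators, of sizes $n_1,n_2,\dots$; we call them *pilots*. For each $i$ and each $n_i$-tuple $\iota$ of distinct positive integers choose a weight $w_{i,\iota}>0$, the weights having sum one. Write $X_\iota$ for the corresponding tuple of observations. Fix $\tau\in\mathcal M$ charging every cylinder, and put

$$\nu_n=\tau+\sum_i\ \sum_{\iota:\ \max\iota\le n}w_{i,\iota}\,T_i(X_\iota). \tag{1.5}$$

Let $\nu$ be the same sum without the restriction on $\iota$. Then $\nu_n\le\nu$ and $\|\nu-\nu_n\|\to0$.

Let $P_n$ be the empirical distribution, and let $m(n)\to\infty$ so slowly that $\mathcal A_{m(n)}$ has at most $n^{1/4}$ cells. We shall study

$$\hat P_n=\sum_{A\in\mathcal A_{m(n)}}P_n(A)\,\nu_n(\,\cdot\mid A). \tag{1.6}$$

This is a histogram of the kind used in [1], except that its reference measure depends on the observations. It is Borel if the pilots are.

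**2. The limiting error of $\hat P_n$ at an arbitrary distribution.** By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $|P_n(A)-P(A)|\le n^{-1/3}$ for all $A\in\mathcal A_{m(n)}$ and all large $n$. Therefore

$$\rho_{m(n)}(P_n,P)\to0\quad\text{almost surely}. \tag{2.1}$$

The limit of the error is then given by a deterministic lemma, which does not use the measurability of the pilots.

LEMMA 1. *For every sequence of observations along which the convergence in* (2.1) *holds,* $\rho(\hat P_n,P)\to s(P,\nu)$.

PROOF. For a signed measure $Q$ let $H_nQ=\sum_{A\in\mathcal A_{m(n)}}Q(A)\nu_n(\cdot\mid A)$. The operator $H_n$ is linear, positive and of norm one. If $\varphi$ depends on finitely many coordinates, then $H_n(\varphi\nu_n)=\varphi\nu_n$ for large $n$. With $g$ as in (1.2), it follows that for large $n$

$$\|H_n(g\nu)-g\nu\|\le2\|g\nu-\varphi\nu_n\|\le2\|g-\varphi\|_{L^1(\nu)}+2\|\varphi\|_\infty\|\nu-\nu_n\|.$$

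Such functions $\varphi$ are dense in $L^1(\nu)$, so the left side tends to zero. Since $H_nP\ge H_n(g\nu)$,

$$\rho(H_nP,P)=\sup_B\{P(B)-H_nP(B)\}\le s(P,\nu)+o(1).$$

Moreover $\rho(\hat P_n,H_nP)=\rho_{m(n)}(P_n,P)\to0$. In the other direction $\hat P_n\ll\nu$, so that $\rho(\hat P_n,P)\ge s(P,\nu)$ by (1.3). ∎

For fixed $P$ each pilot agrees almost everywhere with a Borel map. A finite permutation of the observations does not change the null sets of $\nu$. By the Hewitt–Savage law there is consequently a nonrandom measure $P^\perp$, depending on the pilots, with

$$S(P,\nu)=P^\perp\quad\text{almost surely}. \tag{2.2}$$

Each pilot is applied in (1.5) to infinitely many disjoint blocks of observations. Hence, by (1.3),

$$P^\perp(\mathcal X)\le\inf_i\ \operatorname*{ess\,inf}_x s(P,T_i(x))\le\inf_iR(T_i,P), \tag{2.3}$$

where the essential infimum refers to $P^{n_i}$.

Consider now the following condition on the pilots:

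$$\text{for each }P\in\mathcal P\text{ and }\delta>0\text{ there is an }i\text{ with }\ P^{n_i}\{x:s(P,T_i(x))<\delta\}>0. \tag{2.4}$$

A consistent sequence of estimators, used as pilots, satisfies (2.4). Conversely, suppose that (2.4) holds, and sample from a distribution $Q$ equivalent to $\sum_lc_lP^{(l)}$, where $c_l>0$ and $P^{(l)}\in\mathcal P$. The event in (2.4) belonging to $P^{(l)}$ has positive probability under $Q$ as well, so it almost surely occurs on some block. As $\delta$ is arbitrary, $P^{(l)}\ll\nu$ almost surely for every $l$. Hence $Q\ll\nu$ almost surely, and Lemma 1 applies. We summarize.

THEOREM 1. *For any pilots and every $P$, the error $\rho(\hat P_n,P)$ converges almost surely to a constant not exceeding $\inf_iR(T_i,P)$. A model is estimable if and only if there are pilots satisfying* (2.4). *In that case $\hat P_n$ is strongly consistent at every distribution equivalent to a countable mixture of members of the model. The same statements hold with Borel pilots and Borel estimators.*

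As an example in $\mathbb R^q$, let $T_k(x_1,\dots,x_k)$, for $1\le k\le q+1$, be the law of $x_1+\sum_{l=2}^k\xi_l(x_l-x_1)$, where the $\xi_l$ are independent standard normal variables. This law is equivalent to Lebesgue measure on the affine span of the $x_l$. One Borel estimator is therefore consistent for all countable mixtures of distributions having densities on unknown affine subspaces. For $q=1$ these are the distributions considered in [14]. For $q\ge2$ their nonatomic parts are not dominated, so the condition of [1] is not necessary.

**3. The limiting error of the predictive distribution.** A *prior* $\Pi$ is a Borel probability on $\mathcal M$. It is a prior *on* $\mathcal P$ if it is carried by a Borel subset of $\mathcal P$. In this section $P$ is drawn from $\Pi$, the observations are then drawn from $P$, and $E$ refers to the joint law. An estimator of size $n$ agrees with a Borel map outside a null set of $\int P^n\,\Pi(dP)$. Its risk is thus $\Pi$-measurable, and it may be treated as Borel as long as the prior is fixed.

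Let $a_n=a_n(X_1,\dots,X_n)$ be the mean of the posterior, that is, the predictive distribution of $X_{n+1}$. The Bayes risks decrease with $n$, and we write

$$b(\Pi)=\lim_{n\to\infty}\ \inf_{T\text{ of size }n}\int R(T,P)\,\Pi(dP). \tag{3.1}$$

To evaluate this limit we use the following lemma.

LEMMA 2. *Let $\Gamma$ be a probability on $\mathcal M$ with mean $a$, and let $Q\in\mathcal M$. Then $S(P,a)\perp Q$, and hence $s(P,a)\le s(P,Q)$, for $\Gamma$-almost every $P$.*

PROOF. Write $Q=Q'+Q''$, where $Q'\ll a$ and $Q''$ is carried by a set $L$ with $a(L)=0$. The measure $S(P,a)$ is always singular to $Q'$. It is singular to $Q''$ whenever $P(L)=0$, and this holds for almost every $P$. ∎

Apply the lemma to the posterior. For every estimator $T$ of size $n$, evaluated at the first $n$ observations, we get almost surely

$$S(P,a_n)\perp T,\qquad s(P,a_n)\le s(P,T)\le\rho(T,P). \tag{3.2}$$

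The choice $T=a_{n-1}$ shows that $s(P,a_n)$ decreases almost surely to a limit $s_\infty$. The choice $T=a_n$ shows that $\rho(a_n,P)\ge s_\infty$.

For the reverse inequality fix $k$ and condition on $X_1,\dots,X_k$, so that $a_k$ is a fixed measure. Let $g_P$ be the density of the part of $P$ that is absolutely continuous with respect to $a_k$. This is a bounded random element of the separable space $L^1(a_k)$, since its distance from any fixed element is a Borel function of $P$.

By the law of large numbers, $P$ is almost surely a function of the sequence of observations. The martingale convergence theorem for Bochner integrable variables therefore gives

$$g_n=E[g_P\mid X_1,\dots,X_n]\to g_P\quad\text{in }L^1(a_k),\text{ almost surely}.$$

Since $P\ge g_Pa_k$, we have $a_n\ge g_na_k$ for $n\ge k$. Thus

$$\rho(a_n,P)=\sup_B\{P(B)-a_n(B)\}\le s(P,a_k)+\|g_P-g_n\|_{L^1(a_k)}. \tag{3.3}$$

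Let $n\to\infty$ and then $k\to\infty$. Together with (3.2) and bounded convergence, this gives the next theorem. The case of a prior carried by a dominated model, in which the limit is zero, is due to Berti, Pratelli and Rigo [3].

THEOREM 2. *For every prior $\Pi$, almost surely*

$$\lim_n\rho(a_n,P)=\lim_ns(P,a_n)=s_\infty,$$

*and $b(\Pi)=Es_\infty$.*

**4. Consistency at every member of an analytic model.** Let $v(\mathcal P)$ be the supremum of $b(\Pi)$ over the priors on $\mathcal P$. By Fatou's lemma, any estimators $T_n$ of size $n$ satisfy

$$\sup_{P\in\mathcal P}\ \limsup_nR(T_n,P)\ge v(\mathcal P). \tag{4.1}$$

We shall show that this bound is attained. The corresponding statement fails in other estimation problems. The indicator that a Bernoulli parameter is rational is estimated consistently, almost everywhere under any prior, by its posterior mean. But it is not a pointwise limit of polynomials, so no estimator of it is consistent everywhere (compare Cover [5]).

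In this section and the next we assume the existence of a *medial limit*:

**(M)** There is a positive linear functional $\operatorname{med}$ on bounded real sequences, extending the ordinary limit, with the following property. If $h_1,h_2,\dots$ are uniformly bounded universally measurable functions on a standard Borel space, then $\operatorname{med}_ih_i$ is universally measurable, and $\int\operatorname{med}_ih_i\,d\mu=\operatorname{med}_i\int h_i\,d\mu$ for every probability $\mu$.

Mokobodzki proved (M) from the continuum hypothesis (see Meyer [13]), and Normann [16] proved it from Martin's axiom. It is thus consistent with the usual axioms of set theory, although it does not follow from them (Larson [9]). For the exact recovery of a parameter from one observation, the comparison between "for every prior" and "for every parameter value", and the use of medial limits in it, go back to Mauldin, Preiss and von Weizsäcker [12].

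Given estimators $T^1,T^2,\dots$ of the same size, put $T(x)(A)=\operatorname{med}_iT^i(x)(A)$ for clopen $A$. By compactness of $\mathcal X$, this finitely additive set function extends to a distribution. So $T=\operatorname{med}_iT^i$ is an estimator. Since $|\operatorname{med}_ic_i|\le\operatorname{med}_i|c_i|$, it satisfies

$$R_j(T,P)\le\operatorname{med}_iR_j(T^i,P)\qquad\text{for all }j\text{ and }P. \tag{4.2}$$

Fix $\epsilon>0$. Call $\mathcal B\subset\mathcal M$ *small* if there are countably many estimators, of any sizes, such that each $P\in\mathcal B$ has $R(T,P)\le\epsilon$ for at least one of them. Subsets and countable unions of small sets are small.

For a finite sequence $\sigma=(j_1,\dots,j_N)$ of positive integers, a *$\sigma$-average* is a function

$$r(P)=\sum_{n=1}^N\lambda_nR_{j_n}(T_n,P), \tag{4.3}$$

where $T_n$ is an estimator of size $n$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. In other words, the estimator based on $n$ observations is judged only on the partition $\mathcal A_{j_n}$.

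Call the pair $(\mathcal B,\sigma)$ *hard* if $\mathcal B$ is not small and, for every $\sigma$-average $r$, the set $\{P\in\mathcal B:r(P)>\epsilon\}$ is not small. For the empty sequence this means only that $\mathcal B$ is not small. Write $\sigma i$ for $\sigma$ followed by $i$.

LEMMA 3. *Assume* (M). *If $(\mathcal B,\sigma)$ is hard and $\mathcal B_i\uparrow\mathcal B$, then $(\mathcal B_i,\sigma i)$ is hard for some $i$.*

PROOF. Suppose not. For each $i$ there are then a small set $\mathcal Z_i$ and a $\sigma i$-average $r_i$ such that $r_i\le\epsilon$ on $\mathcal B_i\setminus\mathcal Z_i$. Let $\lambda^i_n$ and $T^i_n$, for $n\le N+1$, be the weights and estimators of $r_i$. Pass to a subsequence along which $\lambda^i_n\to\lambda_n$ for each $n$, and let $T_n$ be the medial limit of $T^i_n$ along this subsequence.

Take $P\in\mathcal B\setminus\bigcup_i\mathcal Z_i$ and $k\ge1$. For large $i$ we have $P\in\mathcal B_i$ and $R_k\le R_i$. By (4.2) and the linearity of the medial limit,

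$$\sum_{n\le N}\lambda_nR_{j_n}(T_n,P)+\lambda_{N+1}R_k(T_{N+1},P)\le\limsup_ir_i(P)\le\epsilon.$$

Letting $k\to\infty$ gives

$$\sum_{n\le N}\lambda_nR_{j_n}(T_n,P)+\lambda_{N+1}R(T_{N+1},P)\le\epsilon. \tag{4.4}$$

The set $\mathcal Z=\bigcup_i\mathcal Z_i\cup\{P:R(T_{N+1},P)\le\epsilon\}$ is small, so $\mathcal B\setminus\mathcal Z$ is not empty. On it both (4.4) and $R(T_{N+1},P)>\epsilon$ hold. This forces $\lambda_{N+1}<1$, which is already a contradiction if $N=0$. If $N\ge1$, it gives

$$\sum_{n\le N}\frac{\lambda_n}{1-\lambda_{N+1}}R_{j_n}(T_n,P)\le\epsilon\qquad\text{on }\mathcal B\setminus\mathcal Z.$$

The left side is a $\sigma$-average, so $(\mathcal B,\sigma)$ is not hard. ∎

The next lemma produces the prior. Its passage from an analytic set to a compact one follows Choquet's capacitability argument. The successive choice of the $j_n$ was suggested by the theory of sets of non-$\sigma$-finite Hausdorff measure, due to Besicovitch and Rogers (see [17]).

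LEMMA 4. *Assume* (M). *If $\mathcal P$ is analytic and not small, there is a prior $\Pi$ on a compact subset of $\mathcal P$ with $b(\Pi)\ge\epsilon$.*

PROOF. Write $\mathcal P=\psi(\mathbb N^{\mathbb N})$, where $\psi$ is continuous and $\mathbb N=\{1,2,\dots\}$. By Lemma 3 we can choose $j_1,j_2,\dots$ successively so that, with

$$\sigma_N=(j_1,\dots,j_N),\qquad\mathcal P_N=\psi\{z:z_n\le j_n\text{ for }n\le N\},$$

every pair $(\mathcal P_N,\sigma_N)$ is hard.

The set $\mathcal K=\psi\{z:z_n\le j_n\text{ for all }n\}$ is a compact subset of $\mathcal P$. Every open set $U\supset\mathcal K$ contains $\mathcal P_N$ for all large $N$. Indeed, otherwise there would be points $z^N$ with $z^N_n\le j_n$ for $n\le N$ and $\psi(z^N)\notin U$. A diagonal subsequence of them would converge to a point whose image lies in $\mathcal K\setminus U$.

If $T$ is a continuous estimator of size $n$, then $R_{j_n}(T,\cdot)$ is continuous on $\mathcal M$. Let $\mathcal C$ be the convex hull of all these functions, with $n$ and $T$ both varying. We claim that

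$$\max_{\mathcal K}r\ge\epsilon\qquad\text{for every }r\in\mathcal C. \tag{4.5}$$

Since $R_j$ is convex in the estimator, terms of $r$ with the same sample size can be merged without increasing it. Zero weights being allowed, $r$ thus majorizes a $\sigma_N$-average for every large $N$. If (4.5) failed, the open set $\{r<\epsilon\}$ would contain $\mathcal P_N$ for large $N$, and $(\mathcal P_N,\sigma_N)$ would not be hard. This proves the claim.

By (4.5), the restrictions to $\mathcal K$ of the members of $\mathcal C$ form a convex set disjoint from the open convex set $\{h\in C(\mathcal K):\max h<\epsilon\}$. The Hahn–Banach theorem separates the two. The separating functional is bounded above on the latter set and is therefore positive. After normalization it is a prior $\Pi$ on $\mathcal K$ such that

$$\int R_{j_n}(T,P)\,\Pi(dP)\ge\epsilon \tag{4.6}$$

for every $n$ and every continuous $T$ of size $n$.

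Finally let $T$ be any estimator of size $n$. Let $T^{(l)}$ be its conditional expectation, under $\int P^n\,\Pi(dP)$, given the first $l$ coordinates of each observation; on null cells give it a fixed value. Then $T^{(l)}$ is continuous, and $\rho_{j_n}(T^{(l)},T)\to0$ almost everywhere as $l\to\infty$. So (4.6) holds for $T$ as well. As $R\ge R_{j_n}$, we get $b(\Pi)\ge\epsilon$. ∎

By Lemma 4, an analytic model is small for every $\epsilon>v(\mathcal P)$. Take as pilots all the estimators obtained in this way for $\epsilon=v(\mathcal P)+1/k$, $k=1,2,\dots$. Then $\inf_iR(T_i,P)\le v(\mathcal P)$ for every $P\in\mathcal P$. Theorems 1 and 2 and the bound (4.1) now yield the main result.

THEOREM 3. *Assume* (M), *and let $\mathcal P$ be an analytic model. Then*

$$\min_{(T_n)}\ \sup_{P\in\mathcal P}\ \limsup_nR(T_n,P)\;=\;\sup_\Pi b(\Pi)\;=\;\sup_\Pi\ \lim_nE\,s(P,a_n), \tag{4.7}$$

*where the minimum is over sequences of universally measurable estimators and the suprema are over priors on $\mathcal P$. The minimum is attained by an estimator of the form* (1.6), *whose error converges almost surely at every $P$. In particular, $\mathcal P$ is estimable if and only if $\rho(a_n,P)\to0$ almost surely under every prior on $\mathcal P$.*

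The last criterion is not peculiar to total variation. Let $F_1,F_2,\dots$ be Borel sets, and suppose that only the numbers $P(F_l)$ are to be estimated, with loss $\rho'(Q,P)=\sup_l|Q(F_l)-P(F_l)|$. If consistent estimates with values in $[0,1]$ exist, then $E\rho'(a_n,P)\to0$ under every prior, because by convexity $E\rho'(a_n,P)$ is at most twice their expected loss.

For the converse, embed $\mathcal X$ in $\{0,1\}^{\mathbb N}$ by the indicators of a countable separating class that contains the $F_l$. These sets then become clopen. Lemmas 3 and 4 hold, with the same proofs, when $\rho_j$ is replaced by $\max_{l\le j}|Q(F_l)-P(F_l)|$. They provide countably many estimators whose risks have infimum zero at each $P\in\mathcal P$. Apply each of them to infinitely many blocks of the odd-numbered observations, all blocks being disjoint. This gives candidates $Q_1,Q_2,\dots$ with $\inf_k\rho'(Q_k,P)=0$ almost surely.

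We select among the candidates by the method of Yatracos [20]. At time $n$ at most $n$ candidates are available. For each pair, take the first $F_l$ on which their difference is within $1/n$ of their $\rho'$-distance. Choose the first candidate that is closest, in maximum deviation over these sets, to the empirical distribution of the even-numbered observations.

By the triangle inequality its loss is at most $3\min_k\rho'(Q_k,P)+2\Delta_n+1/n$. Here the minimum is over the available candidates, and $\Delta_n$ is the largest empirical error on the chosen sets. There are at most $n^2$ of these, so Hoeffding's inequality, applied conditionally on the odd-numbered observations, gives $\Delta_n\to0$ almost surely.

COROLLARY. *Assume* (M). *Let $\mathcal P$ be analytic and let $F_1,F_2,\dots$ be Borel sets. There are universally measurable estimates of the numbers $P(F_l)$ that converge almost surely, uniformly in $l$, at every $P\in\mathcal P$, if and only if $E\sup_l|a_n(F_l)-P(F_l)|\to0$ under every prior on $\mathcal P$.*

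**5. Models closed under conditioning.** Suppose that $\mathcal P$ is analytic and that $P(\cdot\mid B)\in\mathcal P$ whenever $P\in\mathcal P$ and $P(B)>0$. If $\mathcal P$ is not estimable, Theorem 3 gives a prior $\Pi$ on it with $b(\Pi)>0$. We shall convert $\Pi$ into a prior under which nothing can be estimated.

Use the predictive distributions $a_1,a_2,\dots$ of $\Pi$ as pilots. The measure $P^\perp$ of (2.2) is the restriction of $P$ to a Borel set. Being the expectation of $S(P,\nu)$ under $P$, it is a Borel function of $P$. By Lemma 1,

$$\int P^\perp(\mathcal X)\,\Pi(dP)=\lim_nE\rho(\hat P_n,P)\ge b(\Pi)>0. \tag{5.1}$$

Let $\Pi^*$ be the law of $P^*=P^\perp/P^\perp(\mathcal X)$, given that $P^\perp\ne0$. This is a prior on $\mathcal P$.

Let $T$ be a Borel estimator of size $n$. Since $a_n\ll\nu$, we have $P^\perp\le S(P,a_n)$ almost surely. By (3.2), for $\Pi$-almost every $P$ the relation $P^\perp\perp T(x)$ holds for $P^n$-almost every $x$. It then also holds for $(P^*)^n$-almost every $x$. Thus, under $\Pi^*$, every estimator is almost surely singular to the sampled distribution.

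This applies in particular to the predictive distributions of $\Pi^*$. So almost every posterior $\Gamma$ of $\Pi^*$ is carried by distributions singular to its mean. By Lemma 2 and Fubini's theorem, two independent draws from $\Gamma$ are almost surely mutually singular.

Conversely, let $\Gamma$ have this last property and have mean $a$. Then $s(P,a)=1$ for $\Gamma$-almost every $P$. Otherwise the law of the density $g_P$ in the separable space $L^1(a)$ would have a point $g\ne0$ in its support, and two draws with densities within $\|g\|/3$ of $g$ could not be mutually singular. By Theorem 2, a prior whose posteriors have the property almost surely at every sample size has $b=1$, and by (4.1) the model is not estimable. We arrive at a dichotomy.

THEOREM 4. *Assume* (M), *and let $\mathcal P$ be analytic and closed under conditioning. Exactly one of the following holds.*

*(i) There is a sequence of estimators that is strongly consistent at every $P\in\mathcal P$.*

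*(ii) There is a prior on $\mathcal P$ such that, for every $n$, two independent draws from the posterior given $n$ observations are almost surely mutually singular.*

*Under a prior as in (ii), every estimator of every size has error $1$ almost surely.*

**6. Models closed under smooth changes of variable.** We no longer assume (M). For a distribution $\mu$ on $\mathbb R^q$, let $c(\mu)$ be the mass of its singular continuous part, that is, the part which is nonatomic and singular to Lebesgue measure. Take as pilots a fixed nondegenerate normal distribution and the map $x\mapsto\delta_x$. Every atom is eventually observed, so the limiting error of $\hat P_n$ is at most $c(P)$.

To obtain a matching lower bound, enumerate the open balls with rational centres and radii as $B_1,B_2,\dots$. Let $\chi_i$ be a smooth function equal to one on $B_i$ and supported in the concentric ball $2B_i$. Let $U_1,U_2,\dots$ be independent and uniform on the unit ball, and put

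$$\Phi(y)=y+\sum_i\eta_i\,\chi_i(y)\,U_i. \tag{6.1}$$

Choose $\eta_i>0$ so small that the series converges uniformly with all its derivatives and that $\sum_i\eta_i\operatorname{Lip}(\chi_i)\le\frac12$. Then $\Phi$ is a $C^\infty$ diffeomorphism, and so is the map $\Phi_i$ obtained by omitting the $i$th term. Take as prior the law of the image measure $\Phi\mu$. The sample can be written $X_l=\Phi(Y_l)$, where $Y_1,\dots,Y_n$ are drawn from $\mu$ independently of $\Phi$.

Let $L$ be a Borel set of Lebesgue measure zero that carries the singular continuous part of $\mu$, and let $T$ be an estimator of size $n$. Fix $i$, and condition on the $Y_l$ and on all the $U_k$ with $k\ne i$. If no $Y_l$ lies in $2B_i$, the estimate $Q=T(X_1,\dots,X_n)$ does not depend on $U_i$, whereas

$$\Phi(L\cap B_i)=\Phi_i(L\cap B_i)+\eta_iU_i$$

is a random translate of a fixed Lebesgue null set. By Fubini's theorem, almost every translate of a Lebesgue null set is $Q$-null (compare Wiener and Young [19]).

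The balls $B_i$ for which $2B_i$ contains no $Y_l$ cover the complement of $\{Y_1,\dots,Y_n\}$. So, almost surely, $Q$ gives mass zero to $\Phi(L\setminus\{Y_1,\dots,Y_n\})$, while $\Phi\mu$ gives this set mass at least $c(\mu)$. The prior therefore has $b\ge c(\mu)$, and (4.1) completes the proof of the following statement.

THEOREM 5. *Let $\mathcal P$ be a model on $\mathbb R^q$ closed under $C^\infty$ diffeomorphisms. Then* (4.7) *holds without* (M), *its common value is $\sup_{P\in\mathcal P}c(P)$, and the minimum is attained by Borel estimators. Such a model is estimable if and only if none of its members has a singular continuous part.*

**7. The part played by measurability.** We show that Borel estimators do not suffice in Theorem 3. The construction combines the category argument of Blackwell [4] with Mycielski's method [15] of treating all finite tuples from a perfect set.

Define finite alphabets $\Lambda_j$ and sets of words $W_j=\Lambda_1\times\dots\times\Lambda_j$ recursively, with $W_0$ consisting of the empty word. Let $D_j$ be the set of distributions on $W_j$ whose masses are multiples of $2^{-j}$, and put $\Lambda_{j+1}=D_j\times\{0,1\}$. We regard the first component of the $(j+1)$th letter as a *report* of the law of the first $j$ letters.

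Let $\mathcal X=\prod_j\Lambda_j$. Let $\mathcal P_0$ consist of the distributions under which, for every $j\ge0$, this report is correct with probability at least $\frac34$. For each $j$ the condition defines a finite union of closed sets, so $\mathcal P_0$ is compact.

Given $n$ observations, let $T^j$ be a distribution extending the most frequent report about the first $j$ letters. Hoeffding's inequality gives $R_j(T^j,P)\le e^{-n/8}$ on $\mathcal P_0$. Under any prior on $\mathcal P_0$, convexity gives $E\rho_j(a_n,T^j)\le E\rho_j(P,T^j)$. Using the triangle inequality and letting $j\to\infty$, we obtain

$$E\rho(a_n,P)\le2e^{-n/8}. \tag{7.1}$$

Now let $T_n:\mathcal X^n\to\mathcal M$, $n\ge1$, be maps with the Baire property, for example Borel maps. The restriction of $T_n$ to some dense $G_\delta$ set $G_n$ is continuous ([8], Theorem 8.38). Write $G_n=\bigcap_kG_{n,k}$, where the $G_{n,k}$ are open and decrease with $k$.

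We build $P\in\mathcal P_0$ by successively extending its marginals. The current marginal will always be uniform on $2^t$ distinct words of a common length $j\ge t$, and so will belong to $D_j$. We start with the empty word and use two moves.

*Splitting.* Replace every word by its two one-letter extensions that carry the correct report.

*Steering.* Choose at most a quarter of the words and extend them in any prescribed way to a common length. Extend each of the others to that length, one letter at a time, by the correct report and the bit $0$.

Both moves respect the definition of $\mathcal P_0$. Write $[u]$ for the cylinder determined by a word $u$. At stage $k$, split at least once and until $2^t\ge4(k+1)$. Then, for each $n\le k$ and each tuple $(u_1,\dots,u_n,u)$ of distinct current words in turn, steer these $n+1$ words so that

$$\prod_{l=1}^n[u_l]\subset G_{n,k},\qquad T_n(x)([u])<\frac{2^{-t}}k\quad\text{for all }x\in G_n\cap\prod_{l=1}^n[u_l]. \tag{7.2}$$

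To do this, pick $x^0\in G_n\cap\prod_l[u_l]$. The word $u$ has arbitrarily many incompatible extensions, so it can be extended to make the inequality hold at $x^0$. By continuity, (7.2) then holds once each $u_l$ is extended far enough along $x^0_l$. Later extensions of the words preserve (7.2).

The resulting $P\in\mathcal P_0$ is nonatomic. Let $C$ be its support, and let $x\in C^n$ have distinct coordinates. For every large $k$ these coordinates begin with distinct words $u_1,\dots,u_n$ present at the end of stage $k$. Hence $x\in G_n$. Summing (7.2) over the remaining words gives

$$T_n(x)\Big(C\setminus\bigcup_l[u_l]\Big)\le\frac1k.$$

As $k\to\infty$, these sets increase to $C\setminus\{x_1,\dots,x_n\}$. This set therefore has $T_n(x)$-measure zero, and it has $P$-measure one. Since $P^n$-almost every $x$ is of the kind considered, we have the following result.

THEOREM 6. *The compact model $\mathcal P_0$ satisfies* (7.1) *under every prior. Nevertheless, for every sequence of maps $T_n$ with the Baire property, and in particular for every sequence of Borel estimators, there is a $P\in\mathcal P_0$ under which $\rho(T_n,P)=1$ for all $n$, almost surely.*

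Under (M), the model $\mathcal P_0$ is estimable by Theorem 3. A proof of Theorem 3 without an additional axiom would thus produce, from the usual axioms alone, a universally measurable set without the Baire property. I do not know whether such a proof is possible.

Nor can measurability be dropped altogether, for a reason akin to that in [2]. Assume the continuum hypothesis, and enumerate $\mathcal X=\{x_\alpha\}$ and $\mathcal M=\{Q_\alpha\}$ by the countable ordinals. In (1.5) use the single pilot that sends $x_\alpha$ to a mixture, with positive weights, of $\delta_{x_\alpha}$ and the $Q_\beta$ with $\beta\le\alpha$.

If $P=Q_\beta$ is not purely atomic, some observation almost surely falls outside the countable set $\{x_\alpha:\alpha<\beta\}$. If $P$ is purely atomic, each of its atoms is almost surely observed. In both cases $P\ll\nu$. By Lemma 1, the nonmeasurable maps $\hat P_n$ then converge to $P$ outside a null set, for every $P$. Under the continuum hypothesis, therefore, Theorem 3 is true for universally measurable estimators, while its criterion fails both for Borel estimators and for the almost sure convergence of unrestricted ones.
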